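# An elementary proof of the full stability criteria for circular cone programs

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the characterization of full stability in circular cone programming due to Zhou, Chen and Mordukhovich. For programs with $\mathcal C^2$ data, full stability of a nondegenerate stationary point is equivalent to uniform second-order growth and to the strong second-order sufficient condition, with the critical cone formed from the tilted objective. We first change variables so that the feasible set becomes a fixed convex cone. The equivalences then follow from Taylor's formula, one quadratic identity for the cone, and elementary estimates of the optimal value. The proof uses no coderivatives, second-order tangent sets, strong regularity or earlier stability theorems.

**Keywords:** conic programming; circular cone; second-order cone; nondegeneracy; second-order growth; full and tilt stability

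**AMS Subject Classifications:** 90C30; 90C31; 49J52

## 1. Introduction

Given $\theta\in(0,\frac\pi2)$, put $J:=\operatorname{diag}(1,-\cot^2\theta\, I)$ and $q(y):=\langle Jy,y\rangle$. The *circular cone* in $\mathbb R^m$ is

$$K=\mathcal L_\theta:=\{(y_1,y_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|y_2\|\le y_1\tan\theta\}=\{y\mid y_1\ge0,\ q(y)\ge0\}. \tag{1.1}$$

It is the second-order cone for $\theta=45^\circ$ and the half-line $\mathbb R_+$ for $m=1$. We study the programs $\mathcal P(w,v)$:

$$\text{minimize }\ \varphi(x,w)-\langle v,x\rangle\ \text{ over }x\in\mathbb R^n,\qquad \varphi(x,w):=f(x,w)+\delta_K(g(x,w)). \tag{1.2}$$

Here $w\in\mathbb R^d$ is the basic parameter, $v\in\mathbb R^n$ is the tilt parameter, and $\delta_K$ is the indicator function of $K$. Throughout, $f$ and $g$ are $\mathcal C^2$ in $(x,w)$ around a feasible pair $(\bar x,\bar w)$.

Zhou, Chen and Mordukhovich [1, Theorem 5.10] characterized *full stability* in (1.2), a notion introduced in [2] as an extension of *tilt stability* [3]. At a nondegenerate stationary point, they showed it to be equivalent to a uniform second-order growth condition and to a strong second-order sufficient condition. Our goal is a simpler proof of this theorem, the main stability result of [1]. The critical cone printed there needs a correction when the reference tilt is nonzero; see Remark 4.3. The projection formulas that occupy the first part of [1] are not needed.

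The proof in [1] rescales $K$ and invokes the second-order cone theorems of Mordukhovich, Outrata and Sarabi [4], which rest on second-order generalized differentiation. Another route passes through strong regularity of the Karush–Kuhn–Tucker (KKT) system. That property is linked to the second-order condition by Bonnans and Ramírez [5, Theorem 30], to uniform growth by Bonnans and Shapiro [6, Theorem 5.24], and to full stability by Mordukhovich, Nghia and Rockafellar [7, Theorem 5.6]. Recent treatments of more general models use parabolic regularity [8], quadratic bundles [9] and variational sufficiency [10].

The argument below needs none of these theories. Besides compactness and basic convex geometry, it uses the inverse function theorem, Taylor's formula and a first-order change-of-variables rule. The multiplier and the curvature term appear only in the initial change of variables. After that, the shape of the cone matters only through the identity (3.5).

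Several ingredients are borrowed, and we prove each in the form needed. The reduction to the vertex of a cone, the Lipschitz estimate on a fixed feasible set, and the device of testing growth at nearby strictly complementary points are classical; see [6, Sections 3.4.4, 4.4 and 5.1]. Lemma 4.1 is a special case of results of Poliquin and Rockafellar [3, Theorem 1.3] and Drusvyatskiy and Lewis [11, Theorem 3.3]. Its direct proof adapts Minty's parameterization [12] and the usual duality between Lipschitz gradients and strong convexity. The contribution of this paper is to join these ideas, through Lemma 3.2, into a complete elementary proof.

Section 2 collects the definitions. Section 3 reduces the program to a fixed cone and establishes the geometric fact we need about that cone. Section 4 proves the theorem. We write $D^*:=\{a\mid\langle a,z\rangle\ge0\ \text{for all } z\in D\}$ for the dual of a cone $D$, and $\operatorname{lin}D:=D\cap(-D)$. We also abbreviate $p:=(w,v)$, $\bar p:=(\bar w,\bar v)$, $\bar y:=g(\bar x,\bar w)$ and $B:=\nabla_xg(\bar x,\bar w)$.

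## 2. First-order tools and stability notions

Let $T_D$ and $N_D$ denote the tangent and normal cones of convex analysis. For a closed convex cone $D$, the inclusion $-a\in N_D(z)$ means that $z\in D$, $a\in D^*$ and $\langle a,z\rangle=0$. Near a nonzero boundary point, $K$ is given by the regular inequality $q\ge0$. Hence

$$-N_K(y)=\begin{cases}\{0\}&\text{if }y\in\operatorname{int}K,\\ \mathbb R_+Jy&\text{if }y\in\operatorname{bd}K\setminus\{0\},\\ K^*&\text{if }y=0.\end{cases} \tag{2.1}$$

We call $x$ *stationary* for $p$ if $v\in\partial_x\varphi(x,w)$, where $\partial$ is the limiting subdifferential. Local minimizers of $\mathcal P(p)$ are stationary. The only other property of $\partial$ that we use is the rule

$$\partial(h+\delta_D\circ\Psi)(x)=\nabla h(x)+\nabla\Psi(x)^TN_D(\Psi(x)) \tag{2.2}$$

for a $\mathcal C^1$ function $h$, a local $\mathcal C^1$ diffeomorphism $\Psi$ and a closed convex set $D$; see [13, Exercises 6.7 and 8.8].

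As in [1], our standing assumptions are *nondegeneracy*,

$$B\mathbb R^n+\operatorname{lin}T_K(\bar y)=\mathbb R^m, \tag{2.3}$$

and the existence of a multiplier $\bar\lambda$ solving the KKT system

$$\nabla_xL(\bar x,\bar w,\bar\lambda)=\bar v,\quad-\bar\lambda\in N_K(\bar y),\qquad\text{where }L(x,w,\lambda):=f(x,w)-\langle\lambda,g(x,w)\rangle. \tag{2.4}$$

The multiplier is unique, since the difference of two multipliers is orthogonal to both summands in (2.3).

**Definition 2.1 (full and tilt stability).** Let $m_\gamma(p)$ and $M_\gamma(p)$ be the optimal value and the solution set of $\mathcal P(p)$ under the extra constraint $\|x-\bar x\|\le\gamma$. The point $\bar x$ is *fully stable* in $\mathcal P(\bar p)$ if there is $\gamma>0$ such that $M_\gamma(\bar p)=\{\bar x\}$ and, around $\bar p$, the mapping $M_\gamma$ is single-valued and both $M_\gamma$ and $m_\gamma$ are Lipschitz continuous. It is *tilt stable* if this holds with $w$ fixed at $\bar w$.

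**Definition 2.2 (second-order conditions).**

(a) The *uniform second-order growth condition* (USOGC) holds if there are $\eta>0$ and neighbourhoods $U,W,V$ of $\bar x,\bar w,\bar v$ such that, whenever $x\in U$ is stationary for $(w,v)\in W\times V$,

$$f(x',w)-f(x,w)-\langle v,x'-x\rangle\ge\eta\|x'-x\|^2\quad\text{for all }x'\in U\text{ with }g(x',w)\in K. \tag{2.5}$$

(b) The *strong second-order sufficient condition* (SSOSC) holds if $\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda)+\mathcal H$ is positive definite on the span of the *critical cone*

$$\mathcal C:=\{u\mid\langle\nabla_xf(\bar x,\bar w)-\bar v,u\rangle\le0,\ Bu\in T_K(\bar y)\}. \tag{2.6}$$

Here $\mathcal H:=-(\bar\lambda_1/\bar y_1)B^TJB$ if $\bar y\in\operatorname{bd}K\setminus\{0\}$, and $\mathcal H:=0$ otherwise.

## 3. Reduction of circular cone programs to a fixed cone

Nondegeneracy lets us take the active constraint functions as coordinates. Define a cone $K_0\subset\mathbb R^r$, a mapping $\Xi:\mathbb R^m\to\mathbb R^r$ and a vector $\mu\in K_0^*$ as follows.

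| Position of $\bar y$ | $r$ | $K_0$ | $\Xi(y)$ | $\mu$ |
|---|---|---|---|---|
| $\bar y\in\operatorname{int}K$ | $0$ | $\{0\}$ | $0$ | $0$ |
| $\bar y\in\operatorname{bd}K\setminus\{0\}$ | $1$ | $\mathbb R_+$ | $q(y)/2$ | $\bar\lambda_1/\bar y_1$ |
| $\bar y=0$ | $m$ | $K$ | $y$ | $\bar\lambda$ |

In each case $\Xi(\bar y)=0$, the set $K$ agrees with $\Xi^{-1}(K_0)$ near $\bar y$, and $\nabla\Xi(\bar y)$ is surjective. By (2.1),

$$T_K(\bar y)=\{\xi\mid\nabla\Xi(\bar y)\xi\in K_0\},\qquad\operatorname{lin}T_K(\bar y)=\ker\nabla\Xi(\bar y),\qquad\bar\lambda=\nabla\Xi(\bar y)^T\mu. \tag{3.1}$$

Put $G:=\Xi\circ g$. Applying $\nabla\Xi(\bar y)$ to (2.3) shows that $\nabla_xG(\bar x,\bar w)$ is surjective. We can therefore choose an $(n-r)\times n$ matrix $P$ such that

$$\Phi(x,w):=\big(G(x,w),\,P(x-\bar x)\big)$$

has an invertible $x$-Jacobian at $(\bar x,\bar w)$. By the inverse function theorem, $(x,w)\mapsto(\Phi(x,w),w)$ is a $\mathcal C^2$ diffeomorphism of an open neighbourhood $O$ of $(\bar x,\bar w)$ onto a neighbourhood of $(0,\bar w)$. Write its inverse as $(z,w)\mapsto(X(z,w),w)$.

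Shrink $O$ so that both mappings are Lipschitz with some constant $\ell$, and so that $g\in K$ is equivalent to $G\in K_0$ on $O$. Set

$$D:=K_0\times\mathbb R^{n-r},\qquad F(z,p):=f(X(z,w),w)-\langle v,X(z,w)\rangle,$$

$$\bar a:=\nabla_zF(0,\bar p),\qquad A:=\nabla^2_{zz}F(0,\bar p),\qquad E:=D\cap\bar a^\perp.$$

Locally, $\mathcal P(p)$ is now the problem of minimizing the $\mathcal C^2$ function $F(\cdot,p)$ over the fixed cone $D$.

**Lemma 3.1 (stationarity and SSOSC in the new variables).** *Under (2.3) and (2.4) the following hold.*

(a) *If $(x,w)\in O$ and $z=\Phi(x,w)$, then $x$ is stationary for $p$ if and only if $-\nabla_zF(z,p)\in N_D(z)$.*

(b) *We have $\bar a\in D^*$, so $\bar x$ is stationary for $\bar p$. SSOSC holds if and only if $A$ is positive definite on $\operatorname{span}E$.*

*Proof.* Assertion (a) follows from (2.2), the invertibility of $\nabla_x\Phi$ and the chain rule

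$$\nabla_x\Phi(x,w)^T\nabla_zF(z,p)=\nabla_xf(x,w)-v. \tag{3.2}$$

For (b), put $h(x):=f(x,\bar w)-\langle\bar v,x\rangle-\langle\mu,G(x,\bar w)\rangle$. By (2.4), (3.1) and the table,

$$\nabla h(\bar x)=0,\qquad\nabla^2h(\bar x)=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda)-B^T\nabla^2\langle\mu,\Xi\rangle(\bar y)B=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda)+\mathcal H.$$

Let $R:=\nabla_zX(0,\bar w)$, which is invertible. Differentiating $F(z,\bar p)=h(X(z,\bar w))+\langle(\mu,0),z\rangle$ at $z=0$ and using $\nabla h(\bar x)=0$ gives

$$\bar a=(\mu,0)\in D^*,\qquad A=R^T\nabla^2h(\bar x)R.$$

It remains to check that $\mathcal C=RE$. The vector $\nabla\Xi(\bar y)BRu$ consists of the first $r$ coordinates of $u$. Hence, by (3.1), $BRu\in T_K(\bar y)$ if and only if $u\in D$. Moreover, $\langle\nabla_xf(\bar x,\bar w)-\bar v,Ru\rangle=\langle\bar a,u\rangle$, which is nonnegative on $D$. Thus $Ru\in\mathcal C$ if and only if $u\in E$. $\square$

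Let $p$ be near $\bar p$, and let $x,x'$ be feasible for $\mathcal P(p)$ and near $\bar x$. With $z=\Phi(x,w)$ and $z'=\Phi(x',w)$, Taylor's formula reads

$$\begin{aligned}f(x',w)-f(x,w)-\langle v,x'-x\rangle&=F(z',p)-F(z,p)\\&=\langle\nabla_zF(z,p),z'-z\rangle+\tfrac12\langle\nabla^2_{zz}F(\zeta,p)(z'-z),z'-z\rangle\end{aligned} \tag{3.3}$$

for some $\zeta\in[z,z']$. If $x$ is stationary for $p$, the first-order term is nonnegative by Lemma 3.1(a). The Hessian is locally bounded and $\Phi$ is Lipschitz. So there is $\rho>0$ such that

$$\varphi(x',w)\ge\varphi(x,w)+\langle v,x'-x\rangle-\rho\|x'-x\|^2 \tag{3.4}$$

for all $(x,x',p)$ near $(\bar x,\bar x,\bar p)$ with $x$ stationary for $p$.

The next lemma locates the directions in which the first-order term of (3.3) can be as small as the second-order term. It explains why the span of the critical cone appears in SSOSC.

**Lemma 3.2 (limits of nearly critical directions).** *Let $z_k\to0$, $a_k\to\bar a$, $u_k\to u$ and $0<t_k\to0$ satisfy*

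$$-a_k\in N_D(z_k),\qquad z_k+t_ku_k\in D,\qquad\langle a_k,u_k\rangle=O(t_k).$$

*Then $u\in\operatorname{span}E$.*

*Proof.* If $\bar a=0$, then $E=D$ spans $\mathbb R^n$. Suppose $\bar a\ne0$. The last $n-r$ coordinates of $a_k$ and $\bar a$ vanish, and these coordinates are unrestricted in $D$ and $E$. We may thus discard them and assume that $D=K_0$ is a circular cone (1.1), possibly of dimension one. Since $(1,0)\in\operatorname{int}D$ and $0\ne\bar a\in D^*$, we have $\bar a_1>0$.

In each case of (2.1), the inclusion $-a\in N_D(z)$ gives $a_1q(z)=0$ and $a_1Jz=z_1a$. Expanding $q$ therefore yields

$$0\le\frac{(a_k)_1\,q(z_k+t_ku_k)}{t_k^2}=2(z_k)_1\frac{\langle a_k,u_k\rangle}{t_k}+(a_k)_1\,q(u_k). \tag{3.5}$$

The right-hand side tends to $\bar a_1q(u)$. Hence $q(u)\ge0$, which means that $u\in D$ or $-u\in D$. Also $\langle\bar a,u\rangle=\lim\langle a_k,u_k\rangle=0$. Thus $u$ or $-u$ belongs to $E$. $\square$

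## 4. Second-order characterizations of full and tilt stability

We first derive growth from tilt stability, using only (3.4).

**Lemma 4.1 (growth under tilt stability).** *Assume (2.3) and (2.4). If $\bar x$ is tilt stable, then the condition of Definition 2.2(a) holds with $W$ replaced by $\{\bar w\}$.*

*Proof.* Fix $w=\bar w$ and drop it from the notation. Take $\gamma$ from Definition 2.1 and write $M:=M_\gamma$. Choose a neighbourhood $U_1\subset\{x\mid\|x-\bar x\|\le\gamma\}$ of $\bar x$ and a closed ball $V_1$ centred at $\bar v$ on which (3.4) holds. Shrink $V_1$ so that $M(V_1)\subset U_1$ and $M$ is Lipschitz on $V_1$ with a constant $\kappa>0$.

Testing each minimizer in the other problem gives

$$\langle v-v',M(v')\rangle\le m_\gamma(v')-m_\gamma(v)\le\langle v-v',M(v)\rangle\quad\text{for }v,v'\in V_1. \tag{4.1}$$

Thus $m_\gamma$ is continuous on $V_1$, and $\nabla m_\gamma=-M$ on its interior.

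*Minimizers have uniform growth.* For $(x',v)$ near $(\bar x,\bar v)$, put $b:=x'-M(v)$. Then $v':=v+b/(2\kappa)$ lies in $V_1$. The definition of $m_\gamma(v')$ and (4.1) give

$$\begin{aligned}\varphi(x')-\langle v,x'\rangle&\ge m_\gamma(v')+\langle v'-v,x'\rangle\ge m_\gamma(v)+\langle v'-v,x'-M(v')\rangle\\&\ge m_\gamma(v)+\langle v'-v,b\rangle-\kappa\|v'-v\|^2=m_\gamma(v)+\frac{\|b\|^2}{4\kappa}.\end{aligned}$$

This is (2.5) for $x=M(v)$, with $\eta=1/(4\kappa)$.

*Stationary points are minimizers.* Let $x$ be stationary for $v$, with $(x,v)$ near $(\bar x,\bar v)$. Let $v'$ maximize

$$s\mapsto m_\gamma(s)+\langle s,x\rangle-\frac{\|s-v\|^2}{4\rho}\quad\text{over }V_1.$$

Comparing with $s=v$ and using (4.1), we get $\|v'-v\|\le4\rho\|x-M(v)\|$. So $v'$ is interior to $V_1$ once $(x,v)$ is close enough to $(\bar x,\bar v)$. The gradient then vanishes at $v'$, that is,

$$v'-v=2\rho(x-x'),\qquad\text{where }x':=M(v').$$

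Optimality of $x'$ gives $\varphi(x)\ge\varphi(x')+\langle v',x-x'\rangle$. Adding (3.4), we obtain

$$0\ge\langle v'-v,x-x'\rangle-\rho\|x-x'\|^2=\rho\|x-x'\|^2.$$

Hence $x'=x$ and $v'=v$, so that $x=M(v)$. $\square$

We can now prove [1, Theorem 5.10]. The argument also shows that tilt stability is equivalent to the three properties considered there.

**Theorem 4.2 (characterizations of full stability).** *Let $f$ and $g$ be $\mathcal C^2$ around the feasible pair $(\bar x,\bar w)$. Assume the nondegeneracy condition (2.3), and let*

$$\bar v\in\nabla_xf(\bar x,\bar w)+\nabla_xg(\bar x,\bar w)^TN_{\mathcal L_\theta}(g(\bar x,\bar w)).$$

*Then the following are equivalent:*

(i) *SSOSC holds, with the critical cone (2.6);*

(ii) *USOGC holds;*

(iii) *$\bar x$ is fully stable in $\mathcal P(\bar w,\bar v)$;*

(iv) *$\bar x$ is tilt stable in $\mathcal P(\bar w,\bar v)$.*

*Proof.* The assumption on $\bar v$ says that (2.4) has a solution, so Section 3 applies.

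**(i)⇒(ii).** Suppose that USOGC fails. Then there are $p_k\to\bar p$, points $x_k\to\bar x$ stationary for $p_k$, and feasible points $x_k'\to\bar x$ violating (2.5) with $\eta=1/k$. In particular $x_k'\ne x_k$. Write

$$z_k:=\Phi(x_k,w_k),\qquad\Phi(x_k',w_k)=z_k+t_ku_k,\qquad a_k:=\nabla_zF(z_k,p_k),$$

with $t_k>0$ and $\|u_k\|=1$. Then $z_k\to0$, $t_k\to0$ and $a_k\to\bar a$. Passing to a subsequence, let $u_k\to u$. Dividing (3.3) by $t_k^2$ gives

$$\frac{\langle a_k,u_k\rangle}{t_k}+\frac12\langle Au,u\rangle\le\frac{\ell^2}{k}+o(1).$$

The first term is nonnegative because $-a_k\in N_D(z_k)$. Consequently it is bounded, and $\langle Au,u\rangle\le0$. By Lemma 3.2 the unit vector $u$ lies in $\operatorname{span}E$. So SSOSC fails, by Lemma 3.1(b).

**(ii)⇒(iii).** Choose $\gamma>0$ such that the closed ball $\mathbb B$ of radius $\gamma$ about $\bar x$ satisfies $\mathbb B\subset U$ and $\mathbb B\times\{\bar w\}\subset O$. By (2.5), $M_\gamma(\bar p)=\{\bar x\}$. For $p$ near $\bar p$ the point $X(0,w)$ is feasible and lies in $\mathbb B$, so $M_\gamma(p)\neq\emptyset$ by compactness.

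Let $p_k\to\bar p$ and $x_k\in M_\gamma(p_k)$. Comparison with the feasible points $X(0,w_k)\to\bar x$ shows that every cluster point of $(x_k)$ belongs to $M_\gamma(\bar p)$. Hence $x_k\to\bar x$. For $p$ near $\bar p$, all points of $M_\gamma(p)$ are therefore interior to $\mathbb B$, and thus stationary. By (2.5) there is only one such point $x(p)$. Moreover, $z(p):=\Phi(x(p),w)\to0$ as $p\to\bar p$.

Take $p,p'$ near $\bar p$ and put $z:=z(p)$, $z':=z(p')$. The point $X(z',w)\in U$ is feasible for $\mathcal P(p)$, and $X(z,w')\in U$ is feasible for $\mathcal P(p')$. Adding the two corresponding inequalities (2.5) gives

$$2\eta\ell^{-2}\|z'-z\|^2\le\big[F(z',p)-F(z',p')\big]-\big[F(z,p)-F(z,p')\big]\le c\|p-p'\|\,\|z'-z\|.$$

The last step is the mean value theorem for $F(\cdot,p)-F(\cdot,p')$, where $c$ is a Lipschitz constant of $\nabla_zF$ near $(0,\bar p)$. Thus $z(\cdot)$ is Lipschitz around $\bar p$. So are $x(p)=X(z(p),w)$ and $m_\gamma(p)=F(z(p),p)$.

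**(iii)⇒(iv).** Fix $w=\bar w$.

**(iv)⇒(i).** Choose $e$ in the relative interior of the convex cone $E$. For small $t>0$ set

$$x_t:=X(te,\bar w),\qquad v_t:=\nabla_xf(x_t,\bar w)-\nabla_x\Phi(x_t,\bar w)^T\bar a,\qquad p_t:=(\bar w,v_t).$$

By (3.2) we have $\nabla_zF(te,p_t)=\bar a$, and $(x_t,v_t)\to(\bar x,\bar v)$ as $t\downarrow0$. Since $\bar a\in D^*$ and $\langle\bar a,te\rangle=0$, Lemma 3.1(a) shows that $x_t$ is stationary for $p_t$.

Let $u\in\operatorname{span}E$. Then $\langle\bar a,u\rangle=0$, and $te+su\in E$ for all small $s>0$. Lemma 4.1 provides $\eta>0$, independent of $t$, such that

$$F(te+su,p_t)-F(te,p_t)\ge\eta\ell^{-2}s^2\|u\|^2$$

for all small $s>0$. Dividing by $s^2$ and letting $s\downarrow0$ gives $\langle\nabla^2_{zz}F(te,p_t)u,u\rangle\ge2\eta\ell^{-2}\|u\|^2$. Letting $t\downarrow0$ shows that $A$ is positive definite on $\operatorname{span}E$. This is SSOSC by Lemma 3.1(b). $\square$

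We close with two remarks on the formulation in [1].

**Remark 4.3 (on the critical cone).** Formula (5.14) of [1] has $\nabla_xf(\bar x,\bar w)$ where (2.6) has $\nabla_xf(\bar x,\bar w)-\bar v$. The two agree when $\bar v=0$, which can always be arranged by absorbing the reference tilt into $f$. In general the term $\bar v$ is necessary. Take $g(x,w)=x$, $f(x,w)=x_1-\|x\|^2$, $\bar x=0$ and $\bar v=(1,0)$. Without $\bar v$, the critical cone would be $\{u\in K\mid u_1\le0\}=\{0\}$, and SSOSC would hold vacuously. Yet the origin is not a local minimizer of the tilted objective $-\|x\|^2$ on $K$.

**Remark 4.4 (on the second-order qualification condition).** The hypothesis in [1] is given in two equivalent forms. One is (2.3). The other requires, for every $\nu\in N_K(\bar y)$, that $\xi=0$ whenever $B^T\xi=0$ and $(\xi,0)$ is a limiting normal to $\operatorname{gph}N_K$ at $(\bar y,\nu)$. For completeness we check directly that this implies (2.3), so that Theorem 4.2 holds under either form.

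Take $\nu$ in the relative interior of $N_K(\bar y)$ and any $\xi\in\operatorname{span}N_K(\bar y)$. Let $(y,\nu')\in\operatorname{gph}N_K$ be near $(\bar y,\nu)$.

- If $\bar y\in\operatorname{int}K$, then $\xi=0$.
- If $\bar y=0$, then $-\nu'\in\operatorname{int}K^*$, and so $y=0$.
- Otherwise $\xi\in\mathbb RJ\bar y$ and $\nu'\ne0$. Then $q(y)=0$, which gives $2\langle J\bar y,y-\bar y\rangle=-q(y-\bar y)$.

In all cases $\langle\xi,y-\bar y\rangle=O(\|y-\bar y\|^2)$. Thus $(\xi,0)$ is a regular normal, and hence a limiting normal, to $\operatorname{gph}N_K$ at $(\bar y,\nu)$. The qualification condition therefore yields $\operatorname{span}N_K(\bar y)\cap\ker B^T=\{0\}$. Taking orthogonal complements gives (2.3).
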